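# SAFEGUARDED VARIABLE METRIC METHODS FOR FINITE-DIMENSIONAL VARIATIONAL INEQUALITIES: CONVERGENCE WITHOUT ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

Bertsekas and Gafni allow the metric of the projection method to be replaced whenever the residual has fallen by a fixed factor. They prove convergence over polyhedra for mappings $A'TA$, with $T$ Lipschitz continuous and strongly monotone, and leave general convex sets open. We show that their algorithm converges to a single solution, along a path of finite length, over every closed convex subset of $\mathbf R^n$. We assume that a solution exists, that the metrics are uniformly bounded and uniformly positive definite, and that the stepsize obeys an explicit bound. With an anchoring term, the same conclusion holds for the proximal point method applied to any maximal monotone mapping on $\mathbf R^n$ that has a zero. No error bound, objective function or summability of the metric changes is needed. If the iterates are bounded, the metric may also be changed at geometrically spaced iterations without any test. Two counterexamples show the limits of the method without anchoring.

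*Key words:* Projection Methods, Variational Inequalities, Variable Metric, Monotone Mappings, Restarts, Finite Length.

## 1. Introduction

Let $X\subset\mathbf R^n$ be closed and convex, and let $F:X\to\mathbf R^n$. We seek $x^*\in X$ with

$$(x-x^*)'F(x^*)\ge 0,\quad \forall x\in X, \tag{1}$$

by means of the iteration

$$x_{k+1}=P_X^{S_k}[x_k-\alpha S_k^{-1}F(x_k)],\quad x_0\in X. \tag{2}$$

Here $P_X^S$ is projection in the norm $\|x\|_S=(x'Sx)^{1/2}$, and $|\cdot|$ is the Euclidean norm. The $S_k$ belong to a set $\mathcal S$ of symmetric matrices such that, for some $0<m_1\le m_2$,

$$m_1|x|^2\le x'Sx\le m_2|x|^2,\quad \forall x\in\mathbf R^n,\ S\in\mathcal S. \tag{3}$$

Motivated by traffic assignment, Bertsekas and Gafni [4] study $F(x)=A'T(Ax)$, with $T$ Lipschitz continuous and strongly monotone. Even then the changes of $S_k$ must be restricted. For $F(v)=(1+\mathrm i)v$ in the complex plane, one can satisfy (3) with $S_k^{-1}F(v_k)=\mathrm iv_k$, and $|v_k|$ then grows for every stepsize. The safeguard of [4] permits an arbitrary new matrix each time the residual drops by a fixed factor. Its convergence proof rests on an error bound for polyhedra, and the authors ask what remains of their results for general convex sets.

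For a constant metric, convergence follows from cocoercivity; see Tseng [22]. For variable metrics, the standard theory of monotone problems imposes summability conditions such as $S_{k+1}\preceq(1+\eta_k)S_k$ with $\sum\eta_k<\infty$ [8, 17]. Similar conditions are used in convex minimization [19]. They can be avoided if there is an objective function with the Kurdyka–Łojasiewicz property [2]. Residual tests also occur in [21], where they admit individual steps of summable size.

None of these arguments covers the safeguard of [4]. Each change of metric may multiply the distance to a solution by a constant. Without an error bound, a small residual does not offset this, and it is not even evident that the iterates are bounded. The same issue arises in primal-dual solvers that restart after a drop in the residual and then rebalance their stepsizes [1].

We show that monotonicity and finite dimension can replace the error bound. Section 2 proves a finite length principle for arbitrary maximal monotone mappings with a zero. Section 3 uses it to prove convergence of safeguarded anchored methods, for any ratio $m_2/m_1$ and any reduction factor. Section 4 shows that anchoring is unnecessary for cocoercive, angle-bounded mappings, a class that contains $A'TA$. This settles the question for the algorithm of [4]. When the iterates are bounded, both results also allow changes at geometrically spaced iterations. Section 5 shows that convergence of (2) can fail in this class for every schedule whose successive ratios tend to one. It also shows that the safeguard can fail if $F$ is only cocoercive.

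The closest finite length results known to us concern self-contracted curves. They originate with Manselli and Pucci [16] and were extended in [9, 10, 20]. Böhm and Daniilidis [5] apply them to the proximal gradient method for convex minimization with a fixed metric. We borrow from this work the idea of averaging over separating directions. Our sequences, however, need not be self-contracted, and our mappings need not be gradients.

## 2. A finite length principle for monotone mappings

Let $B$ be a maximal monotone mapping on $\mathbf R^n$ with $0\in B(x^*)$; see [6] for the standard facts used below. Put

$$\rho(x)=\inf\{|u| : u\in B(x)\},\qquad J_N=(I+NB)^{-1}\quad (N>0),$$

with $\rho(x)=\infty$ if $B(x)$ is empty. If $z=J_N(p)$, then $(p-z)/N\in B(z)$.

**Proposition 1.** *For $K\ge1$ and $\gamma\in(0,1)$ there is $M=M(n,K,\gamma)$ with the following property. Let $p_i\in\mathbf R^n$, $N_i>0$ and $\delta_i=|p_i-J_{N_i}(p_i)|$ for $i\ge0$, and assume*

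$$|p_{i+1}-p_i|\le K\delta_i. \tag{4}$$

(a) *If $N_i\rho(p_j)\le K\gamma^{j-i}\delta_i$ for all $i<j$, then $\sum_i\delta_i\le M|p_0-x^*|$.*

(b) *If $N_i\rho(p_j)\le K\gamma^{j-i}(\delta_i+\dots+\delta_{j-1})$ for all $i<j$, then $\sum_i\delta_i\le M\sup_i|p_i-x^*|$.*

Nothing is assumed about the directions of the steps. The proof uses a geometric inequality, which is established in the appendix.

**Lemma 1.** *For every $\varepsilon>0$ there is $M_0=M_0(n,\varepsilon)$ such that all points $q_0,\dots,q_l$ of the unit ball of $\mathbf R^n$ satisfy*

$$\sum_{i<l}\operatorname{dist}\bigl(q_i,\operatorname{conv}\{q_{i+1},\dots,q_l\}\bigr)\le\varepsilon\sum_{i<l}|q_{i+1}-q_i|+M_0.$$

**Proof of Proposition 1.** Take $x^*=0$. If $p_0=0$, all $\delta_i$ vanish, so assume $p_0\ne0$. In case (a) put $R_i=|p_0|+K\sum_{t<i}\delta_t$. In case (b) put $R_i=\sup_t|p_t|$, which we may assume finite. In both cases

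$$|p_i|\le R_i,\qquad 0\le R_{i+1}-R_i\le K\delta_i.$$

Define $q_i=p_i/R_i$, $\tau_i=\delta_i/R_i$ and $\tau_{ij}=\tau_i+\dots+\tau_{j-1}$. Then $|q_i|\le1$ and

$$|q_{i+1}-q_i|\le\frac{|p_{i+1}-p_i|}{R_i}+\frac{R_{i+1}-R_i}{R_i}\le2K\tau_i. \tag{5}$$

Suppose $\delta_i>0$, and let $z_i=J_{N_i}(p_i)$ and $e_i=(p_i-z_i)/\delta_i$. Thus $\delta_ie_i/N_i\in B(z_i)$. Monotonicity between $z_i$ and $0$, and between $z_i$ and $p_j$ for $j>i$, gives

$$e_i'p_i\ge\delta_i,\qquad e_i'(p_i-p_j)\ge\delta_i-\frac{N_i\rho(p_j)}{\delta_i}|z_i-p_j|. \tag{6}$$

In particular $\tau_i\le1$. Under either hypothesis,

$$N_i\rho(p_j)/\delta_i\le K\gamma^{j-i}\tau_{ij}/\tau_i,$$

and (4) gives $|z_i-p_j|\le2KR_j\tau_{ij}$. Therefore

$$e_i'(q_i-q_j)=\Bigl(\frac1{R_i}-\frac1{R_j}\Bigr)e_i'p_i+\frac{e_i'(p_i-p_j)}{R_j}\ge\tau_i-\frac{2K^2\gamma^{j-i}\tau_{ij}^2}{\tau_i}. \tag{7}$$

Choose an integer $s\ge1$, depending only on $K$ and $\gamma$, with

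$$2K\sum_{h\ge0}\gamma^{\max(s,h)/2}\le\tfrac14.$$

Fix $l$, let $\Theta=\sum_{t<l+s}\tau_t$, and for $i\le l$ put

$$\varepsilon_i=\max_{i+s\le j\le l+s}2K\gamma^{(j-i)/2}\tau_{ij}\le2K\sum_{t=i}^{l+s-1}\gamma^{\max(s,t-i)/2}\tau_t.$$

Then $\sum_{i\le l}\varepsilon_i\le\Theta/4$. Moreover

$$\operatorname{dist}\bigl(q_i,\operatorname{conv}\{q_j: i+s\le j\le l+s\}\bigr)\ge\tau_i-\varepsilon_i. \tag{8}$$

Indeed, (8) is trivial if $\tau_i\le\varepsilon_i$. Otherwise the right side of (7) is at least $\tau_i-\varepsilon_i^2/\tau_i\ge\tau_i-\varepsilon_i$.

Split $q_0,\dots,q_{l+s}$ into $s$ subsequences according to the index modulo $s$. By (5), each has length at most $2K\Theta$. Apply Lemma 1 to each, with $\varepsilon=1/(8Ks)$, and use (8). This gives

$$\sum_{i\le l}(\tau_i-\varepsilon_i)\le\Theta/4+sM_0.$$

Since $\Theta\le s+\sum_{i\le l}\tau_i$, we obtain $\Theta\le M_1:=2s(1+M_0)$ for every $l$. This proves (b). In case (a), $R_{i+1}=R_i(1+K\tau_i)$, so $R_i\le |p_0|\exp(KM_1)$ for all $i$. This proves (a). ∎

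## 3. Algorithms with a safeguarded variable metric

Let $X$ be a convex set containing the domain of $B$. For each $S\in\mathcal S$ let $\Phi_S:X\to X$ be given. We assume that, for some $c>0$ and all $x,y\in X$ and $S\in\mathcal S$,

$$\|\Phi_S(x)-\Phi_S(y)\|_S\le\|x-y\|_S, \tag{9}$$

$$|x-\Phi_S(x)|\le c\rho(x),\qquad \rho(\Phi_S(x))\le c|x-\Phi_S(x)|. \tag{10}$$

The residual at iteration $k$ is $d_k=\|x_k-\Phi_{S_k}(x_k)\|_{S_k}$.

Fix $\beta\in(0,1)$ and a set $\mathcal K$ of positive integers, the *schedule*. The *checkpoints* are $k_0=0$ and

$$k_{i+1}=\min\{k>k_i : d_k\le\beta d_{k_i}\ \text{ or }\ k\in\mathcal K\}. \tag{11}$$

If $k$ is a checkpoint, $S_{k+1}$ may be any element of $\mathcal S$. Otherwise $S_{k+1}=S_k$. For empty $\mathcal K$ this is the rule of [4, Section 4], with $\bar\beta=\beta^2$.

We call $\mathcal K$ *sparse* if, for some $\nu\ge1$, each interval $(t,2t]$ contains at most $\nu$ of its elements. An example is $\{\lceil1.01^l\rceil : l\ge0\}$. For the empty schedule we take $\nu=1$.

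The *plain algorithm* is $x_{k+1}=\Phi_{S_k}(x_k)$. The *anchored algorithm* takes this step at checkpoints, and between them uses Halpern's iteration [12]:

$$x_{k+1}=\frac{1}{k-k_i+1}\,x_{k_i+1}+\frac{k-k_i}{k-k_i+1}\,\Phi_{S_k}(x_k),\qquad k_i<k<k_{i+1}. \tag{12}$$

For the plain algorithm only, we also require that every orbit $x^{h+1}=\Phi_S(x^h)$ with fixed $S$ satisfy

$$N\|x^N-x^{N-1}\|_S\le c\max_{h\le N}\|x^h-x^0\|_S,\quad\forall N\ge1. \tag{13}$$

**Proposition 2.** *Let $B$ be maximal monotone on $\mathbf R^n$ with a zero $x^*$, and assume (3), (9) and (10). Let $\{x_k\}$ be generated by the anchored algorithm, or by the plain algorithm under assumption (13). Suppose that one of the following holds:*

(i) *$\mathcal K$ is empty, and $R=|x_0-x^*|$;*

(ii) *$\mathcal K$ is sparse, and $R=\sup_k|x_k-x^*|$ is finite.*

*Then, with $M$ depending only on $n,c,m_1,m_2,\beta,\nu$:*

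(a) *$\sum_k|x_{k+1}-x_k|\le MR$, and $x_k$ converges to a zero $\bar x$ of $B$.*

(b) *$kd_k\le MR$ for all $k$, and $kd_k\to0$.*

(c) *If $\operatorname{dist}(x,B^{-1}(0))\le H\rho(x)$ near $\bar x$ for some $H$, then $|x_k-\bar x|$ tends to zero at least geometrically.*

Throughout this section $C$ denotes constants with the same dependence as $M$. We first examine a run with a fixed metric.

**Lemma 2.** *Fix $S\in\mathcal S$ and $x^0=p\in X$. Let either $x^{h+1}=[p+(h+1)\Phi_S(x^h)]/(h+2)$, or $x^{h+1}=\Phi_S(x^h)$ with (13) in force. Put $g_h=x^h-\Phi_S(x^h)$. Then for all $z\in X$ and $h\ge0$,*

$$|x^h-p|+(h+1)|g_h|\le C\bigl[|p-z|+(h+1)\rho(z)\bigr]. \tag{14}$$

**Proof.** Use the norm and inner product of $S$. In both cases (9) gives, by induction,

$$\|x^h-z\|\le\|p-z\|+h\|z-\Phi_S(z)\|.$$

With (10), this bounds $|x^h-p|$. Likewise $\|g_0\|\le2\|p-z\|+\|z-\Phi_S(z)\|$. In the plain case, (13) now completes the proof.

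In the anchored case we use the known potential argument for Halpern's iteration [11, 14]. Take $p=0$. By (9),

$$\langle g_{h+1}-g_h,x^{h+1}-x^h\rangle\ge\tfrac12\|g_{h+1}-g_h\|^2.$$

Also

$$x^{h+1}-x^h=-\frac{x^{h+1}}{h+1}-g_h=-\frac{x^h+(h+1)g_h}{h+2}.$$

Pair the first expression with $g_{h+1}$ and the second with $g_h$, and multiply the inequality by $(h+1)(h+2)$. The result says that

$$(h+1)\langle g_h,x^h\rangle+\tfrac12h(h+1)\|g_h\|^2$$

is nonincreasing in $h$. This quantity vanishes at $h=0$. Hence $h\|g_h\|\le2\|x^h-p\|$, and (14) follows. ∎

**Proof of Proposition 2.** Put

$$p_i=x_{k_i+1},\qquad r_i=d_{k_i},\qquad N_i=k_{i+1}-k_i,\qquad \delta_i=|p_i-J_{N_i}(p_i)|.$$

By (10), $\rho(p_i)\le Cr_i$. Each $N_i$ is finite. If $r_i>0$, this follows from (14) with $z=x^*$. If $r_i=0$, then $p_i$ is a zero of $B$ and $N_i=1$.

Apply (14) first with $z=J_{N_i}(p_i)$, for which $\rho(z)\le\delta_i/N_i$, and then with $z=p_i$. For $k_i<k\le k_{i+1}$ we obtain

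$$|x_k-p_i|+(k-k_i)d_k\le C\min\{\delta_i,\,(k-k_i)r_i\}. \tag{15}$$

In particular, for some constant $C_1\ge1$,

$$|p_{i+1}-p_i|\le C\delta_i,\qquad N_ir_{i+1}\le C\delta_i,\qquad r_{i+1}\le C_1r_i.$$

Furthermore $r_{i+1}\le\beta r_i$ unless $k_{i+1}\in\mathcal K$. For $i<j$, let $s=s(i,j)$ be the number of elements of $\mathcal K$ in $(k_{i+1},k_j]$. Then

$$N_ir_j\le C(C_1/\beta)^s\beta^{j-i}\delta_i. \tag{16}$$

In case (i), Proposition 1(a) applies, and $|p_0-x^*|\le CR$ by (9). Thus

$$\sum_i\delta_i\le CR. \tag{17}$$

In either case, let $I_j=\{t<j : k_{t+1}>k_j/2\}$. For $t\in I_j$ we have $s(t,j)\le\nu$, so (16) gives $N_tr_j\le C\delta_t$. Since $\sum_{t\in I_j}N_t\ge k_j/2$,

$$k_jr_j\le C\sum_{t\in I_j}\delta_t. \tag{18}$$

We now prove (17) in case (ii). If $s=s(i,j)>\nu$, all elements of $I_j$ exceed $i$. Sparsity also gives $k_j\ge2^{s/\nu-1}k_{i+1}\ge2^{s/\nu-1}N_i$. Hence (18) yields

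$$N_ir_j\le C2^{-s/\nu}(\delta_i+\dots+\delta_{j-1}). \tag{19}$$

For $s\le\nu$, (19) follows from (16). Choose $a>0$ with $(C_1/\beta)^a\le\beta^{-1/2}$. Use (16) when $s\le a(j-i)$, and (19) otherwise. This verifies the hypothesis of Proposition 1(b) with $\gamma=\max\{\beta^{1/2},2^{-a/\nu}\}$, and (17) follows.

(a) By (12) and (15),

$$|x_{k+1}-x_k|\le Cr_i,\qquad k_i<k\le k_{i+1}. \tag{20}$$

If $N_i\ge2$, the test fails at $k=k_{i+1}-1$. Then (15) gives $(N_i-1)\beta r_i\le C\delta_i$, that is,

$$N_ir_i\le C\delta_i\qquad(N_i\ge2). \tag{21}$$

So the path from $p_i$ to $p_{i+1}$ has length at most $C\delta_i$. This is also true when $N_i=1$. Together with (17) and $|x_1-x_0|\le CR$, it proves the length bound, and hence convergence to some $\bar x$. By (18), $\rho(p_i)\to0$. The graph of $B$ is closed, so $0\in B(\bar x)$.

(b) For $k_i<k\le k_{i+1}$, (15) and (18) give

$$kd_k=(k-k_i)d_k+k_id_k\le C\delta_i+C\sum_{t\in I_i}\delta_t.$$

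The right side is at most $CR$. It tends to zero because $\min I_i\to\infty$.

(c) The first inequality of (6), applied at each zero of $B$, gives $\delta_i\le\operatorname{dist}(p_i,B^{-1}(0))$. Thus $\delta_i\le CHr_i$ for large $i$, and (21) shows that the $N_i$ are bounded. Consequently $s(0,j)=O(\log j)$, and $r_j$ decays geometrically by (16). Summing (20) finishes the proof. ∎

Proposition 2 applies to *every* maximal monotone mapping on $\mathbf R^n$ with a zero, through the proximal step

$$\Phi_S=(I+S^{-1}B)^{-1},\qquad X=\mathbf R^n.$$

Here (9) is standard. With $g=x-\Phi_S(x)$ we have $Sg\in B(\Phi_S(x))$, and monotonicity gives $g'Sg\le u'g$ for all $u\in B(x)$. These two facts prove (10).

One instance is the primal-dual hybrid gradient step for a convex-concave problem with bilinear coupling matrix $D$ and stepsizes $\eta/\omega$ and $\eta\omega$. It is the proximal step for

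$$S=\begin{bmatrix}(\omega/\eta)I&-D'\\-D&(\eta\omega)^{-1}I\end{bmatrix};$$

see [13]. Suppose that a saddle point exists and $\eta\|D\|<1$. With empty $\mathcal K$, the anchored method then converges even if $\omega$ is reset arbitrarily, within a fixed compact interval of $(0,\infty)$, at every restart. Restarted anchoring for linear programs is analyzed in [15] by means of an error bound. The present conclusion also covers second-order cone and semidefinite programs that have a saddle point. It does not cover the additional heuristics used in practical codes.

## 4. The projection method on a general convex set

We return to (1) and (2). Assume that, for some $\Lambda>0$ and $\sigma\ge1$ and all $x,y,z\in X$,

$$[F(x)-F(y)]'(x-y)\ge|F(x)-F(y)|^2/\Lambda, \tag{22}$$

$$[F(x)-F(z)]'(z-y)\le\sigma[F(x)-F(y)]'(x-y). \tag{23}$$

Condition (22) is cocoercivity, and (23) is angle-boundedness in the sense of Brezis and Browder [7]; see also [3]. Subdifferentials of convex functions satisfy (23) with $\sigma=1$.

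Suppose $F=A'TA$, where $T$ has Lipschitz constant $L$ and modulus of strong monotonicity $\lambda$ on $AX$. Then (22) holds with $\Lambda=\|A\|^2L^2/\lambda$. The left side of (23) is at most

$$-\lambda|A(x-z)|^2+L|A(x-z)||A(x-y)|\le\frac{L^2}{4\lambda}|A(x-y)|^2,$$

so (23) holds with $\sigma=\max\{1,L^2/(4\lambda^2)\}$.

**Proposition 3.** *Let $X\subset\mathbf R^n$ be closed and convex, and let (1) have a solution $x^*$. Assume (3), (22), (23) and $0<\alpha\le m_1/\Lambda$. Let the metric in (2) change only at the checkpoints (11), and let $\mathcal K$ and $R$ be as in (i) or (ii) of Proposition 2. Then $x_k$ converges to a solution of (1), and*

$$\sum_k|x_{k+1}-x_k|\le MR,\qquad |x_{k+1}-x_k|=o(1/k),$$

*where $M$ depends only on $n,\sigma,m_1,m_2,\beta,\nu$.*

**Proof.** Let $B$ be the sum of $\alpha F$ and the normal cone mapping of $X$. It is maximal monotone [18], and its zeros are the solutions of (1). Put $\Phi(x)=P_X^S[x-\alpha S^{-1}F(x)]$ and $G(x)=x-\Phi(x)$. It suffices to verify (9), (10) and (13).

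The vector $SG(x)-\alpha F(x)$ is normal to $X$ at $\Phi(x)$. Hence $\rho(\Phi(x))\le(m_2+\alpha\Lambda)|G(x)|\le2m_2|G(x)|$. Monotonicity of the normal cone gives $G(x)'SG(x)\le u'G(x)$ for $u\in B(x)$. This proves (10).

From now on use the norm and inner product of $S$. Write $G=f+v$ with $f=\alpha S^{-1}F$, so that

$$\langle v(x),y-\Phi(x)\rangle\le0,\quad\forall y\in X. \tag{24}$$

Let $\Delta$ denote the difference of the values at $x$ and $y$, and define

$$a(x,y)=\langle\Delta f,x-y\rangle,\qquad b(x,y)=\langle\Delta v,\Delta\Phi\rangle,\qquad W=a+2b+\|\Delta v\|^2.$$

The stepsize bound and (22) give $a\ge\|\Delta f\|^2$, and (24) gives $b\ge0$. Thus $\|\Delta G\|^2\le2W$, and

$$\|x-y\|^2-\|\Delta\Phi\|^2=2a+2b+\|\Delta v\|^2-\|\Delta f\|^2\ge W(x,y). \tag{25}$$

This proves (9). So far (23) has not been used.

By (23), (24) and the bound on $\Delta G$, respectively,

$$\begin{aligned}
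\langle f(z)-f(x),z-y\rangle&\le a(x,z)+\sigma a(z,y),\\
\langle v(z)-v(x),\Phi(z)-\Phi(y)\rangle&\le b(x,z)+b(z,y),\\
\langle v(z)-v(x),G(z)-G(y)\rangle&\le W(x,z)+W(z,y).
\end{aligned}$$

Adding these, we find

$$\langle G(z)-G(x),z-y\rangle\le2\sigma[W(x,z)+W(z,y)]. \tag{26}$$

We use (26) to prove (13), which is a discrete counterpart of the classical smoothing effect of subgradient flows [6]. Let $x^{j+1}=\Phi(x^j)$ and $g_j=G(x^j)$. By (9), $\|g_j\|$ is nonincreasing. Let $k$ maximize $j\|g_{j-1}\|$ over $1\le j\le N$. Put $r=\|g_{k-1}\|$, which we may assume positive, and $m=\lfloor k/2\rfloor$. Maximality gives $\|g_m\|\le2r$, and hence $\|g_j\|\le2r$ for all $j\ge m$.

Define

$$\psi(h)=\sum_{j=m}^{k-1}\langle g_j,x^j-x^{j+h}\rangle,\qquad\text{so that}\quad\psi(1)\ge kr^2/2.$$

Writing $t_j=\langle g_j,x^j-x^{j+h}\rangle$, we have

$$2\psi(h)-\psi(2h)=\sum_{j=m}^{k-1}(t_j-t_{j+h})+\sum_{j=m}^{k-1}\langle g_{j+h}-g_j,\,x^{j+h}-x^{j+2h}\rangle.$$

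The first sum reduces to at most $2h$ terms, each of absolute value at most $4hr^2$. By (25),

$$\sum_{j\ge m}W(x^j,x^{j+h})\le\|x^m-x^{m+h}\|^2\le4h^2r^2,$$

so (26) bounds the second sum by $16\sigma h^2r^2$. Consequently

$$\frac{\psi(h)}h-\frac{\psi(2h)}{2h}\le12\sigma hr^2. \tag{27}$$

If $k<48\sigma$, then $kr\le48\sigma\|x^1-x^0\|$. Otherwise choose a power of two $H$ with $k/(96\sigma)<H\le k/(48\sigma)$. Summing (27) over the powers of two below $H$ gives $\psi(H)\ge Hkr^2/4$. On the other hand, (9) gives $\psi(H)\le2kr\|x^H-x^0\|$. Thus $kr\le768\sigma\|x^H-x^0\|$. Since $N\|g_{N-1}\|\le kr$, (13) follows. ∎

For polyhedral $X$ and $F=A'TA$, inequality (24a) of [4] supplies the error bound in Proposition 2(c), and we recover linear convergence.

For general $X$, the exponent in $o(1/k)$ cannot be improved. Take $X=\{(v,y):y\ge|v|^p\}$ with $p>1$, $A(v,y)=y$, $T(y)=y$ and $S=I$. From a boundary point with $v_0>0$, the iterates stay on the boundary and satisfy $v_k>0$ and $0\le v_k-v_{k+1}\le\alpha pv_k^{2p-1}$. Hence $v_k$ decays no faster than $k^{-1/(2p-2)}$, and $p$ is arbitrary.

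The constant $M$ produced by our proof is very large, and some dependence on $n$ is unavoidable. For a positive diagonal linear $F$ with widely separated entries, the path from $(1,\dots,1)$ has length close to $n$, while the initial distance is $\sqrt n$.

The metric need not change at a checkpoint. So for bounded $X$ one may omit the test and change the metric only on a sparse schedule. In traffic assignment, each origin-destination pair can then rescale its own block at agreed iterations, without computing a network-wide residual. This remains valid when its path flows are subject to nonpolyhedral convex constraints.

## 5. Two counterexamples

**Proposition 4.** *In each case below there are a mapping $F$ with $F(0)=0$ and matrices satisfying (3) for which iteration (2), with $X$ the whole space and $\alpha=1\le m_1/\Lambda$, is bounded but does not converge.*

(a) *Any schedule $\mathcal K=\{t_1<t_2<\cdots\}$ with $t_{l+1}/t_l\to1$ is given. The metric changes only at iterations in $\mathcal K$, and $F$ satisfies (22) and (23) on $\mathbf R^3$.*

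(b) *Any $\beta\in(0,1)$ is given and $\mathcal K$ is empty. The metric changes only at checkpoints, and $F$ satisfies (22) on $\mathbf R^5$.*

Since the iterates are bounded, $X$ may equally be a large ball. We do not claim that the mapping in (a) has the form $A'TA$.

**Proof.** Identify $\mathbf R^2$ with $\mathbf C$. For $\operatorname{Re}\mu>0$ and $a>0$, let $E_{\mu,a}$ be the inverse of the strongly monotone mapping $w\mapsto w/\mu+a\,\partial|w|$. It satisfies (22) with $\Lambda=|\mu|^2/\operatorname{Re}\mu$, it vanishes for $|v|\le a$, and

$$|E_{\mu,a}(v)-\mu v|\le|\mu|a,\qquad|E_{\mu,a}(v)|\le|\mu||v|. \tag{28}$$

Condition (23) is preserved by sums and by inversion. It therefore holds with $\sigma=1$ when $\mu$ is a positive multiple of $1+\mathrm i$. In a sum of mappings, the constants $\Lambda$ add.

For each choice of signs $\eta,\xi\in\{-1,1\}$, take a symmetric positive definite matrix on $\mathbf C\times\mathbf R$ that maps $(1+\mathrm i,0)$ to $(\eta/2+\mathrm i,\xi)$. This is possible because the two vectors have positive inner product. Let $\mathcal S$ consist of $I$ and the inverses of these four matrices, conjugated by all rotations of $\mathbf C$. Then (3) holds with absolute constants $m_1\le1\le m_2$.

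Put

$$F(v,s)=(f(v),0),\qquad f=\sum_{j\ge1}E_{\omega_j(1+\mathrm i),\,a_j}.$$

Here $a_0=1$, $8\Gamma a_j\le a_{j-1}$ and $\sum_{l>j}\omega_l\le\omega_j/\Gamma$, where $\Gamma$ is a large constant and $\omega_1$ is small. By (28), $|f(v)|\le2\omega_j|v|$ for $|v|\le a_{j-1}$. On the annulus $A_j=\{\Gamma a_j\le|v|\le8\Gamma a_j\}$,

$$|f(v)-\omega_j(1+\mathrm i)v|\le3\omega_j|v|/\Gamma. \tag{29}$$

Start at $(1,0)$ and proceed in stages. Stage $j$ begins with $a_{j-1}\le|v|\le1$ and $|s|\le2$. Call an iteration *free* if the metric may be changed there. For a small constant $c_0$, we shall arrange that

$(*)$ in stage $j$, any $c_0/\omega_j$ consecutive iterations with $v\in A_j$ include a free one.

First use $S=I$. Then $s$ is constant. While $|v|\ge\Gamma a_j$,

$$|v-f(v)|^2\le|v|^2-v'f(v)\le(1-\omega_j/2)|v|^2.$$

Once $|v|\le4\Gamma a_j$, choose at each free iteration one of the four matrices, rotated to the current direction of $v$. Take $\xi=(-1)^{j+1}$. Take $\eta=1$ if $|v|>4\Gamma a_j$, and $\eta=-1$ otherwise.

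Between free iterations, $v$ changes by a relative amount $O(c_0)$. By (29), each step therefore equals

$$-\omega_j\bigl((\eta/2+\mathrm i)v,\ \xi|v|\bigr)+O(c_0+1/\Gamma)\,\omega_j|v|.$$

For $c_0$, $1/\Gamma$ and $\omega_1$ small enough, $|v|$ stays in $[3\Gamma a_j,5\Gamma a_j]$, and $(-1)^js$ increases by at least $\omega_ja_j$ per step. End the stage at the first free iteration with $(-1)^js\ge1$. The overshoot is at most $1$.

Thus stage $j$ lasts at most $D_j/\omega_j$ iterations, where $D_j$ depends only on $a_j$. The iterates are bounded and $s$ does not converge. It remains to arrange $(*)$.

(a) The largest gap of $\mathcal K$ beginning before time $t$ is $o(t)$. Choose $\omega_j$ so small that the earlier stages last at most $1/\omega_j$ iterations in total, and that all gaps beginning before $(D_j+1)/\omega_j$ are shorter than $c_0/\omega_j$.

(b) We add a coordinate $\zeta\in\mathbf C$ whose slowly damped rotation triggers the test. It starts at $1$, carries the identity metric, and contributes to $F$ the component

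$$e(\zeta)=\sum_{j\ge1}E_{\mu_j,b_j}(\zeta),\qquad\operatorname{Re}\mu_j=Q\omega_j,\qquad|\mu_j|^2=2^{-j-1}m_1Q\omega_j.$$

The constant $Q\ge1$ is fixed below. The mapping $e$ satisfies (22) with $\Lambda=m_1/2$. Put

$$b_0=1,\qquad\theta_j=\tfrac12b_{j-1}\exp(-4QD_j),\qquad b_j=\tfrac12Q\omega_j\theta_j.$$

The parameters are chosen in the order $a_j,\omega_j,b_j$. Since $|\mu_j|$ is proportional to $\sqrt{\omega_j}$, we can take the $\omega_j$ so small that

$$Q\omega_j\le\tfrac18,\qquad|\mu_j|\theta_j\ge2Q\omega_j,\qquad\sum_{l>j}|\mu_l|\le\tfrac12Q\omega_j. \tag{30}$$

While $|\zeta|\ge\theta_j$, (28) shows that each step multiplies $|\zeta|^2$ by at most $1-Q\omega_j/2$. If also $|\zeta|\le b_{j-1}$, then

$$|e(\zeta)-\mu_j\zeta|\le Q\omega_j|\zeta|, \tag{31}$$

and the multiplier is at least $1-4Q\omega_j$. No step reduces $|\zeta|$ by more than half. By induction, stage $j$ begins with $|\zeta|\ge b_{j-1}$, and $|\zeta|\ge\theta_j$ throughout its first $D_j/\omega_j$ iterations.

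Because $|f(v)|\le2\omega_j|v|$ for $|v|\le a_{j-1}$, the point $v$ needs at least $(4\omega_j)^{-1}\log[a_{j-1}/(16\Gamma a_j)]$ iterations to reach $A_j$. Choose $a_j$ so small that $|\zeta|\le b_{j-1}$ by then. This choice does not depend on $\omega_j$.

While $v\in A_j$, (30) and (31) show that $d_k$ is within an absolute constant factor of $|\mu_j||\zeta|$. Over $c_0/\omega_j$ such iterations, $d_k$ is therefore multiplied by $O(\exp(-c_0Q/5))$. On the other hand, strictly between checkpoints $k_i$ and $k_{i+1}$, conditions (9)–(11) give $\beta d_{k_i}<d_k\le Cd_{k_i}$ with an absolute constant $C$. For $Q$ large enough in terms of $\beta$, a checkpoint must therefore intervene. This is $(*)$. ∎

## Appendix. Proof of Lemma 1

Write $\ell(a,b)=\sum_{a\le i<b}|q_{i+1}-q_i|$ and $\ell=\ell(0,l)$. An *$m$-disc* is a closed ball in an $m$-dimensional affine subspace. A $0$-disc of any radius is a point.

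For $0<r\le1$, an *$(m,r)$-cut* consists of indices $a<b\le l$, a *depth* $\delta>0$, and an $m$-disc $D$ of radius $r$ in the unit ball, such that

$$e'(q_a-q_j)\ge\delta,\quad\forall e\in D,\ b\le j\le l.$$

A *chain* is a sequence of $(m,r)$-cuts with $b_i\le a_{i+1}$. Its *range* runs from its first index $a$ to its last index $b$. Let $\Psi_m(r)$ be the supremum of the total depths of chains, the empty chain included.

By separation, the left side of Lemma 1 is at most $\Psi_0(1)$. We show, by downward induction on $m$, that for all $r$ and $\varepsilon$,

$$\Psi_m(r)\le\varepsilon\ell+M(n,m,r,\varepsilon). \tag{A.1}$$

*Step 1: merging cuts.* Consider a chain of total depth $\Delta$ and range $[a,b]$. Suppose all its discs lie within distance $\eta\le r/2$ of an $m$-dimensional affine subspace $V$. We claim that there are an index $t\in[a,b)$ and a vector $e$ with $|e|\le1$ such that

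$$e'(q_t-q_j)\ge(r/2)^m\Delta-2\eta\,\ell(a,b),\quad\forall j\ge b. \tag{A.2}$$

A unit vector parallel to one of the discs has a component of norm at most $\eta/r\le1/2$ normal to $V$. So the projection of each disc on $V$ contains an $m$-disc of radius $r/2$. All these projections lie in one $m$-disc of radius $1$. By averaging over that disc, some $v\in V$ belongs to the projections of discs whose cuts have total depth at least $(r/2)^m\Delta$.

Number these cuts $1,\dots,s$ in order, and choose $e_i\in D_i$ with $|e_i-v|\le\eta$. Put $e=e_s$ and $t=a_1$. For $i<s$,

$$e'(q_{a_i}-q_{a_{i+1}})\ge\delta_i-2\eta\,\ell(a_i,a_{i+1}),$$

and $e'(q_{a_s}-q_j)\ge\delta_s$ for $j\ge b$. Adding these inequalities proves (A.2).

With $m=n$ and $\eta=0$, (A.2) gives $\Psi_n(r)\le2(2/r)^n$. This starts the induction.

*Step 2: raising the dimension.* Let $m<n$ and $0<\eta\le r/2$. Divide a given chain into consecutive blocks as follows. A block begins with the first unassigned cut; let $V$ be the affine hull of its disc. The block ends with the first cut whose disc contains a point $e^*$ at distance greater than $\eta$ from $V$. Only the last block can be incomplete.

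Consider a complete block of total depth $\Delta$ and range $[a,b]$. Either its last cut has depth at least $\Delta/2$, or its other cuts together do. Using that last cut in the first case and (A.2) in the second, we find $t\in[a,b)$ and $|e|\le1$ with

$$e'(q_t-q_j)\ge\tfrac12(r/2)^m\Delta-2\eta\,\ell(a,b),\quad\forall j\ge b. \tag{A.3}$$

Let $H$ be the convex hull of the first disc and $e^*$. Each of these generating vectors belongs to a cut of the block. Hence, by convexity,

$$u'(q_t-q_j)\ge-\ell(a,b),\quad\forall u\in H,\ j\ge b. \tag{A.4}$$

The set $H$ contains an $(m+1)$-disc $D^*$ of radius $r\eta/16$. To see this, let $o$ be the centre of the first disc. Write $e^*=o+w+h\hat n$, where $w$ is parallel to $V$, $|w|\le2$, $\hat n$ is a unit normal to $V$, and $h>\eta$. Let $y$ be parallel to $V$, and let $|y|,|\tau|\le r\eta/16$. Then

$$\tfrac12(o+e^*)+y+\tau\hat n=o+\theta(e^*-o)+\bigl(y-\tfrac\tau hw\bigr),\qquad\theta=\tfrac12+\tfrac\tau h\in\bigl[\tfrac7{16},\tfrac9{16}\bigr].$$

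The last vector in parentheses has norm at most $3r/16\le(1-\theta)r$. So the point lies in $H$.

Now $(1-\eta)e+\eta D^*$ is an $(m+1)$-disc of radius $r\eta^2/16$ in the unit ball. By (A.3) and (A.4), it defines a cut with indices $t<b$ and depth

$$\tfrac14(r/2)^m\Delta-3\eta\,\ell(a,b), \tag{A.5}$$

whenever this number is positive. The cuts obtained from the complete blocks form a chain. For an incomplete block, (A.2) shows that (A.5) is at most $2$. Summing over the blocks and taking the supremum over chains gives

$$\tfrac14(r/2)^m\Psi_m(r)\le\Psi_{m+1}(r\eta^2/16)+3\eta\ell+2.$$

Choose $\eta\le r/2$ with $3\eta\le\varepsilon(r/2)^m/8$. Apply the induction hypothesis to $\Psi_{m+1}(r\eta^2/16)$, with $\varepsilon(r/2)^m/8$ in place of $\varepsilon$. This proves (A.1), and the lemma follows. ∎
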